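# Which loss function should be used for estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster with an asymmetric loss function can estimate the optimal forecast by minimizing that loss or, more efficiently, from a Gaussian likelihood. We study how much of the efficiency gain can be obtained by minimizing some other loss function. The full gain is never available, and for a generic convex objective none of it is: every regular loss function that is consistent on the Gaussian model returns the same estimate as the objective itself, even if the variance is known to lie in an arbitrarily short interval. We prove this rigidity for an explicit class of piecewise linear objectives, by showing that a single curve of zeros determines a solution of the heat equation. The LinEx objective is an exception. It admits a uniformly best loss function for estimation, whose derivative is the forecast error times a logistic function.

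*Keywords:* M-estimation, Asymmetric Loss, LinEx Loss, Osband's Principle

*JEL Classification:* C13, C18, C53

## 1 Introduction

Forecasting models are routinely estimated by minimizing the sample average of a loss function. If the forecasts are to be judged by the loss $L$, the obvious choice is $L$ itself. Hansen and Dumitrescu (2022) call the result the *innate* estimator and compare it with a likelihood-based estimator (LBE). Under correct specification the LBE has the smaller risk, by a factor of twenty in one of their Gaussian designs.

The LBE maximizes a concentrated likelihood. This is a function of the parameter of interest alone, but it is not a sum over observations, because the variance has been fitted to the whole sample. The LBE therefore stands apart from the additive criteria with which it is compared. How much of its advantage can be obtained by changing the loss function and nothing else?

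Two examples show the range of possible answers. Let $X_1,\dots,X_n$ be iid $N(\mu,\sigma^2)$, and let $\theta_*$ minimize $\mathbb E L(X-\theta)$. Suppose first that
$$L(u)=\max\{2u,\,-u,\,-2u-1\},\tag{1}$$
as in an inventory problem where storage becomes more expensive beyond one unit. Then any regular loss function of $(x,\theta)$ that identifies $\theta_*$ throughout the Gaussian model gives exactly the innate estimate, with probability one. Suppose instead that $L(u)=e^u-u-1$, which is a LinEx loss. Now infinitely many loss functions identify $\theta_*$, and
$$L^\circ(u)=\int_0^u\frac{2v}{1+e^{-v}}\,\mathrm dv$$
is the best of them for every $(\mu,\sigma)$.

We show that the first example is the typical one. The objectives that admit no alternative loss function form a dense $G_\delta$ set of convex functions. There are also smooth objectives for which the LBE removes nearly all of the innate estimator's risk, while a change of loss function removes almost none. Moreover, no asymmetric objective admits an additive criterion that matches the LBE, even if the criterion may use lagged observations.

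Estimation with the forecaster's own loss was advocated by Granger (1969) and Weiss (1996). In nonparametric models there is essentially no alternative. This is known as Osband's principle, see Osband (1985) and Fissler and Ziegel (2016), and its consequences for M-estimation are developed in Gourieroux et al. (1987), Komunjer (2005), and Dimitriadis et al. (2024a). The closest result to ours is Theorem 4 of Dimitriadis et al. (2024b), which shows that identification functions are unique up to a weight. It requires a convex class of distributions that approximates every point mass. We reach the same conclusion, for generic objectives, on a two-parameter family with neither property.

In parametric models, Neyman and Scott (1948) and Kumon and Amari (1984) studied the efficiency cost of eliminating a nuisance parameter. Godambe (1976) and Lindsay (1982) obtained optimal estimating functions by conditioning on a complete sufficient statistic. Our LinEx solution uses their idea, with the statistic that Land (1971) used for confidence intervals. Those methods do not apply to objectives such as (1).

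Our proof for that case is related to the recovery of a solution of the heat equation from its zeros, see Yuille and Poggio (1985) and Allen and Kon (2014). Those results use at least two zeros at a given time, and they restrict the competing initial conditions to polynomials or to rapidly decaying functions. Here there is only one real zero at each time, and the competitors may grow like $\exp(Cu^2)$.

Section 2 sets out the framework and shows that the risk of the LBE cannot be attained. Section 3 contains the rigidity results, Section 4 solves the LinEx case, and Section 5 concludes. The proofs are in two appendices.

## 2 Theoretical Framework

The observations $X_t$ are iid $N(\mu,\sigma^2)$ with $(\mu,\sigma)\in\mathbb R\times I$, where $I\subset(0,\infty)$ is any nonempty open interval. The objective is $q(x,\theta)=-L(x-\theta)$. We write $Z$ for a standard normal variable, and $\phi$ and $\Phi$ for its density and distribution function.

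**Assumption 1.** *$L(u)=\int_0^u\psi(v)\,\mathrm dv$, where $\psi$ is nondecreasing, $u\psi(u)>0$ for $u\ne0$, and $\|\psi\|_\kappa^2=\int\psi(u)^2e^{-\kappa|u|}\,\mathrm du<\infty$ for some $\kappa>0$.*

This assumption is maintained throughout. The function $x\mapsto\mathbb E\psi(x+\sigma Z)$ has a positive derivative and a unique zero, $b(\sigma)$. By the implicit function theorem, $b$ is real analytic on $(0,\infty)$. The optimal forecast is $\theta_*=\mu-b(\sigma)$, and its error $U=X-\theta_*$ has the distribution
$$P_\sigma=N(b(\sigma),\sigma^2).$$
Expectations under iid draws from $P_\sigma$ are denoted by $\mathbb E_\sigma$.

The innate estimator $\hat\theta$ minimizes $\sum_tL(X_t-\theta)$. The LBE is $\tilde\theta=\tilde\mu-b(\tilde\sigma)$, where $(\tilde\mu,\tilde\sigma)$ are the sample mean and standard deviation. Their asymptotic variances are
$$\hat V=\mathbb E_\sigma[\psi(U)^2]/A^2\qquad\text{and}\qquad\tilde V=\sigma^2\{1+\tfrac12b'(\sigma)^2\},$$
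where $A=\mathbb E_\sigma[\psi(U)U]/\sigma^2$ is the curvature of the expected loss at $\theta_*$.

The competing estimators, $\check\theta$, maximize an *additive* criterion,
$$\check Q(\mathcal X,\theta)=\sum_t\check q(\mathbf x_t,\theta),\qquad\mathbf x_t=(X_t,\dots,X_{t-k}).$$
We call the criterion *pointwise* if $k=0$. In that case $-\check q$ is a loss function in the usual sense, depending on an outcome and a forecast. It need not be convex or be a function of $x-\theta$.

**Assumption 2.** *$\check q(\mathbf x,\theta)=\check q(\mathbf x,0)+\int_0^\theta\check s(\mathbf x,r)\,\mathrm dr$ for a jointly measurable score $\check s$. For every $(\mu,\sigma)\in\mathbb R\times I$, (i) the map $\theta\mapsto\check s(\mathbf x_t,\theta)$ is continuous into $L^2$, and (ii) $\theta\mapsto\mathbb E\check s(\mathbf x_t,\theta)$ has a nonzero derivative, $-\check A$, at $\theta_*$.*

**Definition 1.** A criterion is *coherent* if it satisfies Assumption 2 and, for every $(\mu,\sigma)\in\mathbb R\times I$, the unique maximizer of $\mathbb E[\check q(\mathbf x_t,\theta)-\check q(\mathbf x_t,0)]$ is $\theta_*$.

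This is the coherency of Hansen and Dumitrescu (2022), imposed throughout the model. Let $\check B$ be the long-run variance of $\check s(\mathbf x_t,\theta_*)$, and set $\check V=\check B/\check A^2$. Their asymptotic criterion risk is then $R(\check\theta)=A\check V/2$, and their relative criterion efficiency is $\mathrm{RQE}=\check V/\hat V$.

Coherency places a continuum of linear restrictions on the score.

**Lemma 1.** *Let $\check q$ be coherent, fix $(\mu,\sigma)\in\mathbb R\times I$, and define $g(u_0,\dots,u_k)=\check s((u_0+\theta_*,\dots,u_k+\theta_*),\theta_*)$. Then $\mathbb E_{\sigma'}g=0$ for all $\sigma'\in(0,\sup I)$, and*
$$\check A=\sigma^{-2}\,\mathbb E_\sigma\Big[g(U_0,\dots,U_k)\sum_{j=0}^kU_j\Big].$$

If $L$ is symmetric then $b=0$, and least squares reproduces the LBE. This is the only case in which an additive criterion is efficient.

**Theorem 1** (Efficiency gap). *Suppose that $L$ is not symmetric. For every $\sigma\in I$ and $k\ge0$ there is a $\delta_k(\sigma)>0$ such that every coherent criterion with $k$ lags satisfies $\check V\ge\tilde V+\delta_k(\sigma)$.*

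The gap may shrink as $k$ grows, because neighboring observations can be used to estimate the variance inside the criterion. From here on we study pointwise criteria.

## 3 The Case with a Generic Objective

By Lemma 1, the score of a coherent pointwise criterion, written as a function of the forecast error, belongs to
$$\mathcal G_\sigma=\{g\in L^2(P_\sigma):\ \mathbb E_{\sigma'}g(U)=0\text{ for all }0<\sigma'\le\sigma\}.$$
This space always contains $\psi$.

**Definition 2.** The objective $L$ is *rigid* if, for every $\sigma>0$, the space $\mathcal G_\sigma$ consists of the multiples of $\psi$.

**Lemma 2.** *If $L$ is rigid, then every coherent pointwise criterion has the form*
$$\check q(x,\theta)=\check q(x,0)+\int_0^\theta w(r)\psi(x-r)\,\mathrm dr$$
*for almost every $x$, where $w$ is continuous and positive. For every sample size, $\check Q$ almost surely has the same maximizers as the innate criterion.*

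### 3.1 Piecewise Linear Objectives

It is not evident that rigid objectives exist. An element of $\mathcal G_\sigma$ consists of two functions on a half-line, and it is subject to only one equation for each $\sigma'$. One would expect to choose $g$ freely on one side of the origin and then solve for the other side.

Familiar objectives do admit many solutions. If $L$ is symmetric, then $\mathcal G_\sigma$ contains every odd function in $L^2(P_\sigma)$. If $L$ is the quantile loss, then $b(\sigma)$ is proportional to $\sigma$. In that case $\mathcal G_\sigma$ contains $|u|^p(1_{\{u>0\}}-C_p1_{\{u<0\}})$ for every $p\ge0$ and a suitable constant $C_p$, where $p=1$ gives the asymmetric least squares of Newey and Powell (1987).

Our main result shows that one additional kink removes every alternative.

**Theorem 2** (Rigidity). *Let $L$ be piecewise linear with finitely many kinks. Suppose that its two slopes at the origin differ in absolute value, and that $L$ has a further kink on the side where this absolute value is smaller. Then $L$ is rigid.*

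The theorem covers (1), and the additional kink may be arbitrarily small and arbitrarily remote. The proof has two parts. The Gaussian averages of $g$ and $\psi$ share one real curve of zeros, and we first show that the additional kink connects this curve, through complex values of the variance, to four infinite sequences of complex zeros. We then show that these are too numerous to be shared by two linearly independent solutions of the heat equation.

### 3.2 General Convex Objectives

Fix $\kappa>0$, and let $\mathcal L_\kappa$ be the set of objectives that satisfy Assumption 1 with this $\kappa$. The distance between two objectives is $\|\psi_1-\psi_2\|_\kappa$.

**Theorem 3.** *(i) $\mathcal L_\kappa$ is a Baire space, and the rigid objectives form a dense $G_\delta$ subset of it.*

*(ii) Fix $\sigma\in I$ and $\varepsilon>0$. On an open and dense subset of $\mathcal L_\kappa$, every coherent pointwise criterion has $\check V/\hat V>1-\varepsilon$ at $\sigma$.*

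Because the set in (ii) is open, the conclusion about efficiency extends to smooth objectives.

**Corollary 1.** *Fix $\sigma\in I$ and $\varepsilon>0$. There is a strictly convex, real analytic objective, with bounded first and second derivatives, for which $\tilde V/\hat V<\varepsilon$ at $\sigma$, while every coherent pointwise criterion has $\check V/\hat V>1-\varepsilon$.*

So a large advantage for the LBE does not imply that a substantially better loss function exists.

## 4 The Case with LinEx Loss

Let $L(u)=c^{-2}(e^{cu}-cu-1)$ with $c\neq0$, and set $\tau=|c|\sigma$. Then $b(\sigma)=-c\sigma^2/2$ and $A=1$, and
$$\hat V=\sigma^2(e^{\tau^2}-1)/\tau^2,\qquad\tilde V=\sigma^2(1+\tau^2/2),$$
see Hansen and Dumitrescu (2022, Section 3). Define
$$\psi^\circ(u)=\frac{2u}{1+e^{-cu}},\qquad L^\circ(u)=\int_0^u\psi^\circ(v)\,\mathrm dv,\qquad K(\tau)=e^{-\tau^2/8}\,\mathbb E\Big[\frac{Z^2}{\cosh(\tau Z/2)}\Big].$$
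Let $\theta^\circ$ minimize $\sum_tL^\circ(X_t-\theta)$ over a compact interval with $\theta_*$ in its interior.

### 4.1 Results under Correct Specification

**Theorem 4** (Optimal loss function). *Let $L$ be the LinEx loss.*

*(i) A function $g\in L^2(P_\sigma)$ belongs to $\mathcal G_\sigma$ if and only if $e^{-cu/2}g(u)$ is odd.*

*(ii) The criterion $-L^\circ(x-\theta)$ is coherent, and its asymptotic variance is $V^\circ=\sigma^2/K(\tau)$.*

*(iii) Every coherent pointwise criterion has $\check V\ge V^\circ$ at every $(\mu,\sigma)$. Equality holds if and only if $\check s(x,\theta_*)$ is proportional to $\psi^\circ(x-\theta_*)$ almost everywhere.*

*(iv) We have $\tilde V<V^\circ<\hat V$. Moreover,*
$$\frac{V^\circ}{\sigma^2}=1+\frac{\tau^2}2+\frac{\tau^6}{24}+O(\tau^8)\quad\text{as }\tau\to0,\qquad\frac{V^\circ}{\sigma^2}\sim\frac{\tau^3e^{\tau^2/8}}{\sqrt{2\pi^5}}\quad\text{as }\tau\to\infty.$$

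The optimal loss does not depend on $\sigma$, so it requires no tuning. It grows quadratically on the side where LinEx grows exponentially, and it is bounded on the side where LinEx grows linearly. Under mild asymmetry, it reduces the excess variance over the LBE from order $\tau^4$ to order $\tau^6$. Under strong asymmetry, it reduces the exponent from $\tau^2$ to $\tau^2/8$, and no coherent loss function does better.

Table 1 evaluates the three estimators at asymmetry levels used by Hansen and Dumitrescu (2022).

**Table 1: Asymptotic Criterion Risk under LinEx Loss**

| $c$ | Innate, $R(\hat\theta)$ | Optimal loss, $R(\theta^\circ)$ | LBE, $R(\tilde\theta)$ | Share of gain |
|---|---|---|---|---|
| 0.5 | 0.5681 | 0.5628 | 0.5625 | 95% |
| 1.0 | 0.859 | 0.761 | 0.750 | 90% |
| 1.5 | 1.886 | 1.152 | 1.063 | 89% |
| 2.0 | 6.700 | 1.879 | 1.500 | 93% |
| 2.5 | 41.36 | 3.253 | 2.063 | 97% |

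The entries are for $\sigma=1$, with $K$ evaluated by numerical quadrature. The last column is $\{R(\hat\theta)-R(\theta^\circ)\}/\{R(\hat\theta)-R(\tilde\theta)\}$.

### 4.2 Time-Varying Volatility

Like the LBE, $\theta^\circ$ is not consistent under arbitrary misspecification. It does withstand one form of misspecification that the LBE does not, in which the volatility varies while the optimal forecast stays fixed.

**Theorem 5.** *Suppose that $X_t=\theta_*-c\sigma_t^2/2+\sigma_tZ_t$, where $(\sigma_t,Z_t)$ is stationary and ergodic, $\sigma_t>0$, and $\mathbb Ee^{c^2\sigma_t^2}<\infty$. Let $Z_t$ be standard normal and independent of $(\sigma_t,\sigma_{t-1},Z_{t-1},\sigma_{t-2},Z_{t-2},\dots)$. Then $\theta^\circ$ is consistent for $\theta_*$ and has a strictly smaller asymptotic variance than $\hat\theta$, whereas*
$$\tilde\theta\xrightarrow{p}\theta_*+c^3\operatorname{var}(\sigma_t^2)/8.$$

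## 5 Conclusion

We have asked how much of the advantage of a Gaussian likelihood can be transferred to a loss function. Under asymmetric loss the transfer is never complete. For a generic convex objective nothing can be transferred, so a forecaster who estimates by minimizing a coherent loss is bound to obtain the innate estimate. For LinEx loss, the best possible transfer is achieved by one explicit loss function.

The results concern a scalar forecast in the Gaussian model, and they impose exact coherency. A criterion with a small asymptotic bias may still be useful in finite samples. We have not classified all the piecewise linear objectives outside Theorem 2, and for twice differentiable objectives we have established only the approximate statement in Corollary 1.

## A Appendix: Proofs of Results in Sections 2–4

Theorem 2 is proved in Appendix B. We repeatedly use that $\mathrm dP_{\sigma'}/\mathrm dP_\sigma$ is bounded when $\sigma'<\sigma$.

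**Proof of Lemma 1.** The expected criterion has the continuous derivative $\mathbb E\check s(\mathbf x_t,\theta)$, which must vanish at the optimum. The parameters $(\theta_*+b(\sigma'),\sigma')$, for $\sigma'\in I$, all have the same optimum, so $\mathbb E_{\sigma'}g=0$ on $I$. The Gaussian integral of $g$ is analytic in the mean and in $\sigma'<\sup I$. Since $b$ is analytic, the identity extends to $(0,\sup I)$.

Next, replace $\mu$ by $\mu+h$, which moves the optimum to $\theta_*+h$. Let $\Lambda_h$ be the corresponding likelihood ratio for $\mathbf x_t$, so that $\mathbb E[\check s(\mathbf x_t,\theta_*+h)\Lambda_h]=0$. Then
$$-h^{-1}\mathbb E\check s(\mathbf x_t,\theta_*+h)=\mathbb E[\check s(\mathbf x_t,\theta_*+h)(\Lambda_h-1)/h].$$
As $h\to0$, the two factors on the right converge in $L^2$ to $g$ and to $\sigma^{-2}\sum_j(U_j-b(\sigma))$. The formula follows because $\mathbb E_\sigma g=0$. □

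**Proof of Theorem 1.** Write $b=b(\sigma)$ and $b'=b'(\sigma)$, and define
$$S_1(u)=\frac{u-b}{\sigma^2},\qquad S_2(u)=\frac{(u-b)^2-\sigma^2}{\sigma^3},\qquad e=\sigma^2\big(S_1-\tfrac12b'S_2\big).$$
Here $e$ is the influence function of the LBE, and $\mathbb E_\sigma e^2=\tilde V$.

Lemma 1 gives $\mathbb E_\sigma[g\sum_jS_1(U_j)]=\check A$. Differentiating $\mathbb E_\sigma g=0$ in $\sigma$ gives $\mathbb E_\sigma[g\sum_jS_2(U_j)]=-b'\check A$. The long-run covariance of $g/\check A$ and $e$ is therefore $\tilde V$, so
$$d_t=g(U_t,\dots,U_{t-k})/\check A-e(U_t)$$
has long-run variance $\check V-\tilde V$.

Following Gordin (1969), set $h_t=\sum_{j=1}^k\mathbb E_\sigma[d_{t+j}\mid U_t,U_{t-1},\dots]$ and $m_t=d_t+h_t-h_{t-1}$. Then $m_t$ is a martingale difference that depends only on $U_t,\dots,U_{t-k}$, and $\mathbb E_\sigma m_t^2=\check V-\tilde V$. For $\sigma'<\sigma$, stationarity and Lemma 1 give $\mathbb E_{\sigma'}m_t=-\mathbb E_{\sigma'}e$. As in Chapman and Robbins (1951), the Cauchy–Schwarz inequality yields
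$$\check V-\tilde V\ge\frac{(\mathbb E_{\sigma'}e)^2}{\{\mathbb E_\sigma[(\mathrm dP_{\sigma'}/\mathrm dP_\sigma)^2]\}^{k+1}}.$$

It remains to find a $\sigma'<\sigma$ with $\mathbb E_{\sigma'}e\ne0$. With $D=b(\sigma')-b$,
$$\mathbb E_{\sigma'}e=D-\frac{b'}{2\sigma}(D^2+\sigma'^2-\sigma^2).$$
If this vanishes for all $\sigma'<\sigma$, then by analyticity it vanishes for all $\sigma'>0$. When $b'\ne0$ that is impossible, because the quadratic in $D$ has no real root for large $\sigma'$. When $b'=0$, it makes $b(\cdot)$ constant. Uniqueness of the Laplace transform then shows that $\psi(b+\cdot)$ is odd. The sign condition in Assumption 1 forces $b=0$, so $L$ is symmetric, contrary to assumption. □

**Proof of Lemma 2.** Every real $\theta$ is optimal for some parameter value. Lemma 1 and rigidity therefore give $\check s(\cdot,\theta)=w(\theta)\psi(\cdot-\theta)$ almost everywhere, for each $\theta$. Both $\check s(\cdot,\theta)$ and $\psi(\cdot-\theta)$ are $L^2$-continuous in $\theta$, so $w$ is continuous. Since $\check A=w(\theta_*)A$ is nonzero and $\theta_*$ is a maximizer, $w$ is positive.

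Fubini's theorem gives the representation. Finally, $\sum_t\psi(X_t-r)$ is nonincreasing in $r$, so multiplying it by $w(r)>0$ leaves the maximizers of its integral unchanged. □

**Proof of Theorem 3.** The nondecreasing functions with $u\psi(u)\ge0$ form a closed subset of $L^2(e^{-\kappa|u|}\mathrm du)$. Within it, $\mathcal L_\kappa$ is defined by the countably many open conditions $\int_{-1/j}^0\psi<0<\int_0^{1/j}\psi$. Hence it is a Baire space.

The objectives in Theorem 2 are dense. To see this, approximate $\psi$ by a step function that satisfies Assumption 1, and then move its value on a short interval $(-\delta,0)$ sufficiently close to zero.

We next record a compactness property. Let $\psi_n\to\psi$ in $\mathcal L_\kappa$, and use the subscript $n$ for objects associated with $\psi_n$. The Gaussian averages of $\psi_n$ are monotone and converge pointwise, so $b_n(\sigma')\to b(\sigma')$ for every $\sigma'$. Let $p_\sigma$ denote the density of $P_\sigma$.

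Suppose that $g_n\in\mathcal G_{n,\sigma}$ and $\mathbb E_{n,\sigma}g_n^2\le M$. Along a subsequence, $g_np_{n,\sigma}^{1/2}$ converges weakly in $L^2(\mathrm du)$ to some $gp_\sigma^{1/2}$, with $\mathbb E_\sigma g^2\le M$. For $\sigma'\le\sigma$, and for bounded $f$ with compact support, the functions
$$p_{n,\sigma'}\,p_{n,\sigma}^{-1/2},\qquad u\,p_{n,\sigma}^{1/2},\qquad f\,p_{n,\sigma}^{-1/2}$$
converge strongly in $L^2(\mathrm du)$. Consequently
$$g\in\mathcal G_\sigma,\qquad\mathbb E_{n,\sigma}[g_nU]\to\mathbb E_\sigma[gU],\qquad\int fg_n\to\int fg.\tag{A.1}$$

*(i)* Let $j\ge1$ be an integer, and let $f$ be a compactly supported step function with rational values and endpoints. Define $\mathcal C_{j,f}$ as the set of objectives for which some $g\in\mathcal G_{1/j}$ satisfies
$$\mathbb E_{1/j}\,g^2\le1,\qquad\int_0^1g=0,\qquad\int fg\ge1.$$
This set is closed by (A.1). It contains no rigid objective, since $\int_0^1\psi>0$.

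If $L$ is not rigid, then some $\mathcal G_{1/j}$ contains a function that is not a multiple of $\psi$, because $\mathcal G_\sigma$ grows as $\sigma$ decreases. Subtracting a multiple of $\psi$ and rescaling places $L$ in some $\mathcal C_{j,f}$. The rigid objectives thus form a $G_\delta$ set, which is dense by Theorem 2.

*(ii)* By Lemma 1, every coherent pointwise criterion has
$$\check V\ge V_{\min}=\inf\{\mathbb E_\sigma g^2:\ g\in\mathcal G_\sigma,\ \mathbb E_\sigma[gU]=\sigma^2\}.$$
By (A.1), $V_{\min}$ is lower semicontinuous on $\mathcal L_\kappa$, while $\hat V$ is continuous. The two coincide at rigid objectives. Hence $\{V_{\min}>(1-\varepsilon)\hat V\}$ is open and dense. □

**Proof of Corollary 1.** Since $b'(\sigma)=-\mathbb E_\sigma[\psi S_2]/\mathbb E_\sigma[\psi S_1]$, the ratio $\tilde V/\hat V$ is continuous on $\mathcal L_\kappa$. For the quantile loss with $b(\sigma)=z\sigma$, it equals
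$$(1+z^2/2)\,\phi(z)^2/\{\Phi(z)\Phi(-z)\},$$
which tends to zero as $z\to\infty$. Both required inequalities therefore hold on a nonempty open set.

Take a step function $\psi$ in this set, and let $\psi_\delta(u)=\mathbb E\psi(u+b(\delta)+\delta Z)$. This function is analytic, strictly increasing, and zero at the origin, and both it and its derivative are bounded. As $\delta\to0$ we have $b(\delta)\to0$, and hence $\psi_\delta\to\psi$ in $\mathcal L_\kappa$. □

**Proof of Theorem 4.** The density of $P_\sigma$ is
$$p_\sigma(u)=e^{-cu/2-\tau^2/8}\,\sigma^{-1}\phi(u/\sigma).\tag{A.2}$$
Thus $\mathbb E_{\sigma'}g=0$ for all $\sigma'\le\sigma$ if and only if the even part of $e^{-cu/2}g(u)$ has a vanishing Laplace transform in $u^2$. This proves (i).

The function $e^{-cu/2}\psi^\circ(u)=u/\cosh(cu/2)$ is odd, so $\psi^\circ\in\mathcal G_\sigma$. It follows that $\mathbb E_\sigma\psi^\circ(U+h)$ is a positive multiple of
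$$\mathbb E_\sigma[\psi^\circ(U)(e^{hU/\sigma^2}-1)],$$
which has the sign of $h$. So $\theta_*$ is the unique minimizer of $\mathbb EL^\circ(X-\theta)$.

The difference $\psi^\circ(u)-u=u\tanh(cu/2)$ is even. By (i) and (A.2), it is orthogonal to every $g\in\mathcal G_\sigma$, so
$$\mathbb E_\sigma[gU]=\mathbb E_\sigma[g\psi^\circ].\tag{A.3}$$
In particular, $\mathbb E_\sigma[(\psi^\circ)^2]=\mathbb E_\sigma[\psi^\circ U]=\sigma^2K(\tau)$. The criterion $-L^\circ$ therefore has $\check A=K(\tau)$ and $\check B=\sigma^2K(\tau)$. Since $\psi^\circ$ is Lipschitz, Assumption 2 holds, and (ii) follows.

For any coherent pointwise criterion, Lemma 1, (A.3), and the Cauchy–Schwarz inequality give
$$\check V=\frac{\sigma^4\,\mathbb E_\sigma g^2}{(\mathbb E_\sigma[g\psi^\circ])^2}\ge\frac{\sigma^4}{\mathbb E_\sigma[(\psi^\circ)^2]}=V^\circ,$$
with equality exactly when $g\propto\psi^\circ$. This proves (iii).

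The strict inequalities in (iv) follow from (iii) and Theorem 1. The first expansion follows from
$$\mathbb E[Z^2/\cosh(\tau Z/2)]=1-\tfrac38\tau^2+\tfrac{25}{128}\tau^4-\tfrac{427}{3072}\tau^6+O(\tau^8).$$
The second follows from the substitution $x=\tau z/2$, dominated convergence, and $\int_{\mathbb R}x^2/\cosh x\,\mathrm dx=\pi^3/4$. □

**Proof of Theorem 5.** Given $\sigma_t$ and the past, $X_t-\theta_*$ has the distribution $P_{\sigma_t}$. The sign argument in the proof of Theorem 4 applies conditionally, so $\theta_*$ uniquely minimizes the expectations of both $L$ and $L^\circ$. Both scores are square-integrable, stationary, ergodic martingale differences.

The standard theory of smooth M-estimators then gives consistency, with the asymptotic variances $\mathbb E[\sigma_t^2K_t]/(\mathbb EK_t)^2$ for $\theta^\circ$ and $\mathbb E\hat V(\sigma_t)$ for $\hat\theta$, where $K_t=K(|c|\sigma_t)$. The function $K$ is decreasing, while $\sigma^2$ and $V^\circ(\sigma)$ are increasing. Two applications of Chebyshev's covariance inequality give
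$$\frac{\mathbb E[\sigma_t^2K_t]}{(\mathbb EK_t)^2}\le\frac{\mathbb E\sigma_t^2}{\mathbb EK_t}=\frac{\mathbb E[K_tV^\circ(\sigma_t)]}{\mathbb EK_t}\le\mathbb EV^\circ(\sigma_t)<\mathbb E\hat V(\sigma_t).$$
Finally, $\tilde\theta$ converges to $\mathbb EX_t+\frac c2\operatorname{var}(X_t)$, where $\operatorname{var}(X_t)=\mathbb E\sigma_t^2+\frac{c^2}4\operatorname{var}(\sigma_t^2)$. □

## B Appendix: Proof of Theorem 2

### B.1 Notation and Preliminaries

Let the kinks be $y_1<\dots<y_J$. Let $a_0<\dots<a_J$ be the successive values of $\psi$, none of which is zero, and set $w_j=a_j-a_{j-1}$. Let $j_0$ be the index with $y_{j_0}=0$. After replacing $\psi(u)$ by $-\psi(-u)$ if necessary, we have $j_0\ge2$ and $|a_{j_0-1}|<a_{j_0}$.

Fix $g\in\mathcal G_\sigma$ and set $s=2/\sigma^2$, so that $\int|g(u)|e^{-su^2/2}\,\mathrm du<\infty$. Define
$$F(z,\rho)=\rho\int g(u)\phi(\rho u-z)\,\mathrm du,\qquad G(z,\rho)=a_0+\sum_{j=1}^Jw_j\Phi(z-\rho y_j).$$
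For real arguments, these are the means of $g$ and $\psi$ under $N(z/\rho,1/\rho^2)$. Both are holomorphic on $\mathbb C\times\mathcal D$, where
$$\mathcal D=\{\rho:\ \operatorname{Re}\rho>0,\ \operatorname{Re}(\rho^2)>s\}.$$

Let $\mathcal M$ be the set of points in $\mathbb C\times\mathcal D$ where $G=0$ and $\nabla G\ne0$. It is a complex manifold of dimension one. By the identity theorem, $F$ vanishes on a connected component of $\mathcal M$ as soon as it vanishes on an arc of that component.

For $\operatorname{Re}\zeta\ge0$ we have
$$|\Phi(-\zeta)|\le\tfrac12e^{-\operatorname{Re}(\zeta^2)/2},\qquad\Phi(-\zeta)=\zeta^{-1}\phi(\zeta)\{1+O(|\zeta|^{-2})\}\ \text{ as }|\zeta|\to\infty.\tag{B.1}$$
The bound follows from $\Phi(-\zeta)=\int_0^\infty\phi(\zeta+x)\,\mathrm dx$. For the expansion, see Olver et al. (2010, §7.12).

Thus, for large $\zeta$ in the right half-plane, $-\log\Phi(-\zeta)$ has the holomorphic branch $\zeta^2/2+\operatorname{Log}(\sqrt{2\pi}\,\zeta)+O(|\zeta|^{-2})$. Let $\lambda$ be large with $|\arg\lambda|<3\pi/4$. By Rouché's theorem, this branch takes the value $\lambda$ at exactly one point, $N(\lambda)$, of the unit disc about $\sqrt{2\lambda}$. The function $N$ is holomorphic and injective, and
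$$\Phi(-N(\lambda))=e^{-\lambda},\quad N(\lambda)^2=2\lambda-\log|\lambda|+O(1),\quad N(\lambda)=\sqrt{2\lambda}+o(1),\quad N'(\lambda)=o(1).\tag{B.2}$$

To the kink $y_j$ we attach the entire function
$$H_j(\zeta)=a_{j-1}+w_j\Phi(\zeta)=a_j-w_j\Phi(-\zeta),$$
whose derivative never vanishes. Choose $\lambda_j$ and $\lambda_j'$ with $e^{-\lambda_j}=a_j/w_j$ and $e^{-\lambda_j'}=-a_{j-1}/w_j$. For integers $n$ of large absolute value, the points
$$\nu_{j,n}=N(\lambda_j+2\pi\mathrm in)\qquad\text{and}\qquad\nu_{j,n}'=-N(\lambda_j'+2\pi\mathrm in)$$
are zeros of $H_j$. They form one sequence in each quadrant.

Call a zero *upper* if $\operatorname{Im}\zeta>|\operatorname{Re}\zeta|$, and *lower* if $\operatorname{Im}\zeta<-|\operatorname{Re}\zeta|$. By (B.2), the squares of $\nu_{j,n}$ and $\nu'_{j,n}$ have negative real parts for large $|n|$. Each of these zeros is therefore upper or lower.

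By (B.1), $G(\rho y_j+\zeta,\rho)\to H_j(\zeta)$ locally uniformly in $\zeta$, as $\rho\to\infty$ with $|\arg\rho|<\pi/8$. Let $\zeta^*$ be a zero of $H_j$. For large $\rho$ in this sector, $G(\rho y_j+\cdot,\rho)$ has exactly one zero in a fixed small disc about $\zeta^*$, and that zero is simple. The resulting points $(z,\rho)$ form a connected subset of $\mathcal M$, which we call the *branch* of $(j,\zeta^*)$. Two zeros are *linked* if their branches lie in the same component of $\mathcal M$.

### B.2 Linking the Zeros

The next lemma holds for every step function that satisfies Assumption 1.

**Lemma B.1.** *Let $1\le j<J$, and let $\zeta^*$ be a zero of $H_{j+1}$ with $\operatorname{Im}\zeta^*>\operatorname{Re}\zeta^*$. Then $(j+1,\zeta^*)$ is linked to $(j,\nu_{j,n})$ for all sufficiently large positive $n$.*

*Proof.* Write $H=H_{j+1}$ and $\Delta=y_{j+1}-y_j$. We use the coordinates $\xi=z-\rho y_{j+1}$ and $\eta=z-\rho y_j$, and set $D=\eta-\xi=\rho\Delta$. Then
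$$G=H(\xi)+r_1-w_j\Phi(-\eta)(1+r_2),\tag{B.3}$$
where
$$r_1=\sum_{i>j+1}w_i\Phi(\xi-h_iD),\qquad r_2=\sum_{i<j}\frac{w_i\,\Phi(-\eta-h_iD)}{w_j\,\Phi(-\eta)}.$$
The constants $h_i$ are positive. They equal $(y_i-y_{j+1})/\Delta$ in the first sum and $(y_j-y_i)/\Delta$ in the second.

*Step 1: A path that ignores the remainders.* Put $\alpha(\zeta)=\operatorname{Re}\zeta-\operatorname{Im}\zeta$ and $\beta(\zeta)=\operatorname{Re}\zeta+\operatorname{Im}\zeta$, so that $\operatorname{Re}(\zeta^2)=\alpha\beta$.

The half-plane $\{\alpha<0\}$ contains $\zeta^*$ and the negative real axis. Choose a polygonal path $\gamma(t)$, $t\ge0$, in this half-plane, such that $\gamma(0)=\zeta^*$, $\gamma(t)=-t$ for large $t$, and $H(\gamma(t))\ne0$ for $t>0$. There are constants $\delta,C>0$ such that $\alpha<-2\delta$ and $\beta<C$ on the $\delta$-neighborhood of the path.

Since $H(\gamma(t))\to a_j\ne0$ as $t\to\infty$, there is a continuous function $\lambda(t)$, $t>0$, with
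$$e^{-\lambda(t)}=H(\gamma(t))/w_j\qquad\text{and}\qquad\lambda(\infty)=\lambda_j.$$
Its imaginary part is bounded. Its real part is bounded below and tends to $+\infty$ as $t\to0$. Set $\eta_n(t)=N(\lambda(t)+2\pi\mathrm in)$, so that $H(\gamma(t))=w_j\Phi(-\eta_n(t))$.

For large $n$, the number $\omega=\sqrt{2\lambda(t)+4\pi\mathrm in}$ lies in the first quadrant. Hence $\beta(\omega)\ge|\omega|$, and $\alpha(\omega)=2\operatorname{Re}\lambda(t)/\beta(\omega)$. By (B.2), as $n\to\infty$,
$$\inf_t\beta(\eta_n(t))\to\infty\qquad\text{and}\qquad\inf_t\alpha(\eta_n(t))\ge-o(1).\tag{B.4}$$

*Step 2: The remainders are uniformly small.* Let $\delta_1=\delta\min\{1,h_1,\dots,h_{j-1}\}$, and let $\Omega_R$ be the region
$$\alpha(\xi)<-2\delta,\qquad\beta(\xi)<C,\qquad\alpha(\eta)>-\delta_1,\qquad\beta(\eta)>R.$$
On $\Omega_R$ we have $\alpha(D)>\delta$ and $\beta(D)>R-C$. So $\rho\in\mathcal D$ when $R$ is large.

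For a term of $r_1$, the point $h_iD-\xi$ has $\alpha>2\delta$ and $\beta>h_i(R-C)-C$. By the bound in (B.1), $r_1\to0$ uniformly on $\Omega_R$ as $R\to\infty$.

For a term of $r_2$, we have $\alpha(\eta)+h_i\alpha(D)>0$, and therefore
$$\operatorname{Re}\{(\eta+h_iD)^2-\eta^2\}=h_i\beta(D)\{\alpha(\eta)+h_i\alpha(D)\}+h_i\beta(\eta)\alpha(D)\ge h_iR\,\alpha(D).$$
In addition, $|\eta+h_iD|\ge\operatorname{Re}\eta\ge|\eta|/2$ for large $R$. By the expansion in (B.1), $r_2\to0$ uniformly as well.

The same estimates show that $r_1,r_2\to0$ for a fixed large $R$, when $\xi\to-\infty$ along the real axis and $\eta$ stays bounded.

*Step 3: Correcting the path.* Let $\chi:[0,\infty)\to[0,1]$ be continuous, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Consider the following equations for $(\xi,\eta)$:
$$\begin{aligned}\xi&=H_t^{-1}\big(H(\gamma(t))-\chi(t)r_1\big),\\ \eta&=N\Big(\lambda(t)+2\pi\mathrm in+\operatorname{Log}(1+r_2)-\operatorname{Log}\Big[1+\frac{(1-\chi(t))r_1}{H(\gamma(t))}\Big]\Big).\end{aligned}\tag{B.5}$$
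Here $H_t^{-1}$ is the local inverse of $H$ at $\gamma(t)$. For $t\in[0,2]$, it exists on a disc whose radius does not depend on $t$, by compactness. For $t\ge2$, the first equation is simply $\xi=\gamma(t)$. Substitution in (B.3) shows that any solution satisfies $G=0$.

Take the bidisc of radius $\delta_1/4$ about $(\gamma(t),\eta_n(t))$. By (B.4), for large $n$ it lies in $\Omega_{R_n}$ for all $t$, where $R_n\to\infty$. Note that $|H(\gamma(t))|$ is bounded away from zero for $t\ge1$. By Step 2, the right-hand side of (B.5) maps this bidisc holomorphically into a concentric one of radius $o(1)$, uniformly in $t$.

By Cauchy's estimates, this map is a contraction of the closed bidisc of half the radius, once $n$ is large. It has a unique fixed point $(\xi(t),\eta(t))$, which is continuous in $t$.

At the fixed point, $\Phi(-\eta)$ is bounded and the derivatives of $r_1$ and $r_2$ are $o(1)$. Hence
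$$\partial_\xi G=H'(\xi)+o(1),\qquad\partial_\eta G=w_j\phi(\eta)(1+r_2)+o(1).$$
For large $n$, the first derivative is nonzero when $t\le2$. The second is nonzero when $t\ge2$, because $\Phi(-\eta)$ is then bounded away from zero and $|\phi(\eta)|\sim|\eta\,\Phi(-\eta)|$. So the corrected path lies in $\mathcal M$.

*Step 4: The two ends.* Fix a large $n$. As $t\to0$, we have $\eta(t)\to\infty$ with argument tending to zero. Hence $\rho\to\infty$, $\arg\rho\to0$, $r_1\to0$, and $\xi(t)\to\zeta^*$. So the path lies on the branch of $(j+1,\zeta^*)$ for small $t$.

As $t\to\infty$, we have $\xi(t)=-t$ and $\eta(t)$ stays bounded. Again $\rho\to\infty$ and $\arg\rho\to0$. Both remainders tend to zero, so (B.5) gives $\eta(t)\to\nu_{j,n}$. So the path lies on the branch of $(j,\nu_{j,n})$ for large $t$. □

**Lemma B.2.** *The branches of all upper and lower zeros of $H_1,\dots,H_J$ lie in one component, $\mathcal M_0$, of $\mathcal M$, and $F$ vanishes on $\mathcal M_0$.*

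*Proof.* If $j>1$, Lemma B.1 links each upper zero of $H_j$ to all remote terms of the first-quadrant sequence of $H_{j-1}$.

Now apply Lemma B.1 to $-\psi(-u)$, which replaces $G(z,\rho)$ by $-G(-z,\rho)$, and then take complex conjugates. If $j<J$, this links each upper zero of $H_j$ to all remote terms of the second-quadrant sequence of $H_{j+1}$.

These remote terms are themselves upper zeros. Since $J\ge2$, any two upper zeros of the same $H_j$ are linked to a common zero, and upper zeros with consecutive indices $j$ are linked as well. Hence all upper zeros are linked. By conjugation, so are all lower zeros.

The function $H_{j_0}$ has a real zero $\zeta_0$, given by $\Phi(\zeta_0)=|a_{j_0-1}|/w_{j_0}<1/2$. Thus $\zeta_0<0$. Since $j_0\ge2$, Lemma B.1 links it to an upper zero and, by conjugation, to a lower zero.

For large real $\rho$, the branch of $(j_0,\zeta_0)$ is real, by uniqueness and conjugation. It is therefore the curve $z=\rho\,b(1/\rho)$. On that curve, $F=\mathbb E_{1/\rho}\,g=0$. □

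### B.3 Counting the Zeros

Fix $\rho_0=\sqrt{11s}$.

**Lemma B.3.** *As $r\to\infty$, the function $G(\cdot,\rho_0)$ has at least $(1+o(1))r^2/\pi$ simple zeros $z$ with $|z|\le r$ and $(z,\rho_0)\in\mathcal M_0$.*

*Proof.* For real $\rho\ge\rho_0$, put $\eta=z-\rho y_J$ and write
$$G=a_J-w_J\Phi(-\eta)(1+r_3),\qquad r_3=\sum_{i<J}\frac{w_i\,\Phi(-\eta-\rho(y_J-y_i))}{w_J\,\Phi(-\eta)}.$$
On the unit disc about $\nu_{J,n}$, (B.1) shows that $r_3=O(e^{-\rho(y_J-y_{J-1})\operatorname{Re}\eta})$. This tends to zero as $|n|\to\infty$, uniformly in $\rho\ge\rho_0$.

The contraction argument of Step 3 then applies for large $|n|$. It gives a solution of
$$\eta=N(\lambda_J+2\pi\mathrm in+\operatorname{Log}(1+r_3))$$
in this disc, which is continuous in $\rho\in[\rho_0,\infty)$. The solution is a zero of $G$. It is simple, because $\partial_\eta G=w_J\phi(\eta)(1+r_3)+o(1)$ and $|\phi(\eta)|\to\infty$ as $|n|\to\infty$. As $\rho\to\infty$ it converges to $\nu_{J,n}$, so the whole path lies in $\mathcal M_0$.

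At $\rho=\rho_0$ these zeros are distinct, because $N$ is injective. By (B.2), they satisfy $|z|^2\sim4\pi|n|$. The two signs of $n$ thus give $(1+o(1))r^2/(2\pi)$ zeros in the right half of the disc $|z|\le r$. The same argument with $\nu'_{1,n}$ gives as many in the left half. □

**Proof of Theorem 2.** Differentiation under the integral sign shows that $F$ and $G$ both satisfy
$$\rho f_\rho+f_{zz}+zf_z=0,$$
which is the heat equation in the present coordinates.

Each zero in Lemma B.3 lies on a local curve $z(\rho)$ along which both functions vanish. On this curve $f_\rho=-z'(\rho)f_z$, and therefore
$$f_{zz}=\{\rho z'(\rho)-z\}f_z\qquad\text{for }f=F\text{ and }f=G.\tag{B.6}$$

Consider the entire function $W(z)=(GF_z-FG_z)(z,\rho_0)$. At each of these zeros, $W$ and $W'$ vanish because $F=G=0$. Moreover, $W''=G_zF_{zz}-F_zG_{zz}=0$ by (B.6). So each of them is a zero of $W$ with multiplicity at least three. If $W\not\equiv0$, Jensen's formula and Lemma B.3 give
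$$\frac1{2\pi}\int_0^{2\pi}\log|W(re^{\mathrm i\varphi})|\,\mathrm d\varphi\ge\Big(\frac3{2\pi}+o(1)\Big)r^2.\tag{B.7}$$

We now bound the same integral from above. Write $z=x+\mathrm iy$. Since
$$\sup_u\{su^2-(\rho_0u-x)^2\}=\frac{sx^2}{\rho_0^2-s}=\frac{x^2}{10},$$
we have $\log|F(z,\rho_0)|\le y^2/2+x^2/20+O(1)$. The bound in (B.1), together with $\Phi(\zeta)+\Phi(-\zeta)=1$, gives
$$\log|G(z,\rho_0)|\le\tfrac12\max\{y^2-x^2,0\}+O(1+|z|).$$
By Cauchy's estimates on unit discs, $F_z$ and $G_z$ satisfy the same bounds up to $O(1+|z|)$. Averaging over the circle, the left-hand side of (B.7) is at most
$$\Big(\frac14+\frac1{40}+\frac1{2\pi}\Big)r^2+O(r).$$
This contradicts (B.7), because $11/40<1/\pi$.

Hence $W\equiv0$, and $F(\cdot,\rho_0)=C_0\,G(\cdot,\rho_0)$ for a constant $C_0$. On the imaginary axis, this identity says that the integrable function $\{g(u)-C_0\psi(u)\}e^{-\rho_0^2u^2/2}$ has a vanishing Fourier transform. So $g=C_0\psi$ almost everywhere. □
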